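# Smoothness and the growth of the likelihood ratio in finite mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dacunha-Castelle and Gassiat found the limit law of the mixture likelihood ratio under a Donsker assumption on the normalized scores. We determine how large the statistic can be when that assumption is removed. Consider one population against $p\ge2$ populations, for a kernel indexed by a cube of $\mathbb R^k$. Assume that the mixing distribution is identifiable and the Fisher information is nonsingular, and measure smoothness in $L^2$ of the true law. Put $\kappa=\min\{pk,(p-1)(k+1)\}$. With $r>k/2$ derivatives, the log-likelihood ratio is at most $(\kappa/(2r)+o_P(1))\log n$. In the Gevrey class of order $s>1$, it is at most $(\kappa s+o_P(1))\log\log n$. We construct kernels attaining these constants. Among Denjoy–Carleman classes, a limit law exists for every kernel of the class if and only if the class is quasianalytic.

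## 1. Introduction

This paper asks how much of the likelihood theory of finite mixtures follows from smoothness of the kernel. Let $T_n$ be the maximal log-likelihood over mixtures of $p$ densities $f_\gamma$, minus the log-likelihood of the true density. Dacunha-Castelle and Gassiat (1997), hereafter DG, proved that $T_n$ converges in law when there is one population and $\gamma$ is real. Besides identifiability conditions, they assume five derivatives in $\gamma$ and that the normalized scores form a Donsker class. Their Remark 4.4 suggests that, for two populations, the last assumption comes almost for free.

The limit theorem has since been extended by Dacunha-Castelle and Gassiat (1999), Gassiat (2002), Liu and Shao (2003), Azaïs, Gassiat and Mercadier (2009), and Ekvall et al. (2026). These general results assume a Donsker property or weak convergence of a score process. For mixtures, this is usually checked through linear independence of the kernel and its first two derivatives; see Gassiat and van Handel (2014) and Le et al. (2026). For analytic models, Watanabe (2009) uses resolution of singularities instead.

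In the other direction, Hartigan (1985) found divergence on an unbounded parameter set. Fukumizu (2003) traced divergence in locally conic models to almost orthogonal scores, and obtained a lower bound of order $\log n$ for neural networks. Entropy inequalities such as those of Wong and Shen (1995) give upper bounds of order $\log n$ in finite-dimensional models. To our knowledge, the dependence of the growth on smoothness has not been determined.

A simple example explains what can happen. Let $S$ and $U(\gamma)$ be bounded centered functions of the observation, and consider
$$f_\gamma=1+\gamma S+a\sin(\lambda\gamma)U(\gamma),\tag{1.1}$$
where $U(\gamma)$ decorrelates over distances of order $1/\lambda$. The term $\gamma S$ makes the one-population model regular. A mixture with mean parameter zero cancels this term, and each component can then choose among about $\lambda$ almost orthogonal directions. If $a$ is somewhat larger than $n^{-1/2}$, each component gains about $\log\lambda$ in log-likelihood. A bound on $r$ derivatives requires only $a\lambda^r\lesssim1$, which allows $\lambda\approx n^{1/(2r)}$.

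We show that this mechanism is the worst possible one. For identifiable kernels with nonsingular information, in the precise sense of Section 2, and for $p\ge2$, the results are as follows.

| Class of the kernel | Worst behavior of $T_n$ |
|---|---|
| $C^r$, with integer $r>k/2$ | $\dfrac{\kappa}{2r}\log n$ |
| Gevrey of order $s>1$ | $\kappa s\log\log n$ |
| any non-quasianalytic Denjoy–Carleman class | $T_n\to\infty$, with a rate that is sharp along a subsequence |
| any quasianalytic Denjoy–Carleman class | convergence in law |

In particular, one kernel satisfies assumptions (M1), (M3) and (M4) of DG and has $T_n/\log n\to1/5$ for two populations.

The main work is the upper bound, which needs no envelope or higher moment condition on the kernel. As in Yomdin's (1987) work on smooth dynamics, we cut the parameter set into cubes on which the kernel is almost polynomial. We then expand the likelihood itself rather than its logarithm. Up to small terms, it lies in a space of polynomials of controlled dimension, and that dimension bounds the cost of maximization.

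Section 2 gives the assumptions. Section 3 states the upper bounds and the limit theorem. Section 4 presents the extremal kernels and their consequences for testing. Section 5 discusses the remaining restrictions, and Section 6 contains the proofs.

## 2. Kernels and smoothness classes

Let $\Gamma=[-1,1]^k$. A *kernel* is a family $(f_\gamma)_{\gamma\in\Gamma}$ of probability densities with respect to a measure $\nu$, such that $\gamma\mapsto f_\gamma(x)$ is continuous for each $x$. Let $\mathcal G_p$ be the set of mixtures
$$g_t=\sum_{j=1}^p\pi_jf_{\gamma^j},\qquad t=(\pi_1,\dots,\pi_{p-1},\gamma^1,\dots,\gamma^p),$$
where $\pi_j\ge0$, $\sum\pi_j=1$ and $\gamma^j\in\Gamma$. The parameter $t$ ranges over a compact polytope $\Theta$.

The observations $X_1,\dots,X_n$ are i.i.d. with law $P=g_0\nu$, where $g_0\in\mathcal G_p$ is positive. Write $\|\cdot\|$ for the norm of $H=L^2(P)$, and $H_0$ for the subspace of centered functions. Put
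$$h_\gamma=\frac{f_\gamma}{g_0}-1,\qquad h_t=\sum_j\pi_jh_{\gamma^j},\qquad T_n=T_n(p)=\sup_{t\in\Theta}\sum_{i=1}^n\log(1+h_t(X_i)).$$

We consider two kinds of sequences $M=(M_j)$.

- *Finite smoothness* $C^r$, for an integer $r>k/2$: here $M_j=j!$ for $j\le r$ and $M_j=\infty$ for $j>r$.
- *Denjoy–Carleman classes*: here all $M_j$ are finite, $M_0=M_1=1$, and $M_j/j!$ is logarithmically convex. The class is *quasianalytic* if $\sum_jM_{j-1}/M_j=\infty$.

The kernel is *of class* $C^M$ if the following holds.

**(S)** The map $\gamma\mapsto h_\gamma$ extends to an $H_0$-valued map on a neighborhood of $\Gamma$. For some $B\ge1$, it has continuous derivatives satisfying $\|\partial^\alpha h_\gamma\|\le B^{|\alpha|+1}M_{|\alpha|}$ whenever $M_{|\alpha|}<\infty$.

For testing homogeneity we also use a regularity assumption.

**(R)** We have $g_0=f_0$. The $k$ first derivatives of $h_\gamma$ at $0$ are linearly independent. The point mass at $0$ is the only mixing distribution with at most $p$ atoms that produces $f_0$.

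The growth of $T_n$ will be described by
$$N_n=\min_{j>k/2}\big(\sqrt n\,M_j\big)^{1/j},\qquad \kappa=\min\{pk,(p-1)(k+1)\}.$$

**Comments on the assumptions.**

- Roughly, $N_n$ is the highest frequency at which a function of the class can oscillate with amplitude $n^{-1/2}$. Since $M_j\ge j!$, we have $\frac12\log n\le N_n\le C\sqrt n$.
- For $C^r$, $N_n\asymp n^{1/(2r)}$. For the Gevrey class $M_j=(j!)^s$ with $s>1$, $N_n\asymp(\log n)^s$. The case $s=1$ is the analytic class.
- Assumption (R) imposes no independence condition on second derivatives.

## 3. Upper bounds and limit law

### 3.1. General kernels

The first inequality assumes no identifiability, and the true mixture may have any order up to $p$.

**Theorem 3.1.** *Let the kernel be of class $C^r$, $r>k/2$, with $\|\partial^\alpha h_\gamma\|\le A$ on $\Gamma$ for $|\alpha|=r$. There is $C$, depending only on $k$ and $p$, such that for all $n\ge1$ and $x\ge1$,*
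$$P(T_n\ge x)\le C\big(r+(A\sqrt n)^{1/r}\big)^{pk}x^Ce^{-x}.$$
*Consequently, under (S), $T_n\le pk\log N_n+O_P(\log\log N_n)$.*

The constant does not depend on $r$, so $r$ may be optimized as $n$ grows.

### 3.2. One population against a mixture

**Theorem 3.2.** *Under (S) and (R), there is $C$ such that for all $n\ge1$ and $x\ge1$,*
$$P(T_n\ge x)\le CN_n^\kappa x^Ce^{-x}.$$
*In particular, $T_n\le\kappa\log N_n+O_P(\log\log N_n)$.*

For $p=1$ we have $\kappa=0$, so the inequality gives $T_n(1)=O_P(1)$. Under (S) and (R), our growth results therefore also apply to $T_n(p)-T_n(1)$, the statistic used when the single population is unknown.

### 3.3. Quasianalytic kernels

Let $\mathcal D_0$ be the set of limits in $H$ of $h_t/\|h_t\|$ along sequences with $0<\|h_t\|\to0$. Let $\xi$ be the centered Gaussian process whose covariance is the scalar product of $H$.

**Theorem 3.3.** *If (S) holds for a quasianalytic class, then $T_n$ converges in law to the almost surely finite variable $\frac12\sup_{d\in\mathcal D_0}(\xi_d^+)^2$. The supremum of an empty family is taken to be zero.*

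The proof follows Watanabe's method for analytic models, with the resolution theorem of Bierstone and Milman (2004) in place of Hironaka's.

## 4. Extremal kernels

### 4.1. Sharpness

Put $\kappa_0=pk$ and $\kappa_1=\kappa$, the constants of Theorems 3.1 and 3.2.

**Theorem 4.1.** *Let $C^M$ be either $C^r$ with $r>k/2$, or a non-quasianalytic Denjoy–Carleman class. For each $\sigma\in\{0,1\}$ there is a kernel of class $C^M$ on $[0,1]$, with Lebesgue measure and $g_0=f_0=1$, such that:*

- *the $f_\gamma$ are linearly independent, and $\frac12\le f_\gamma\le\frac32$;*
- *the derivative bounds of (S) hold uniformly in $x$;*
- *if $\sigma=1$, the Fisher information is nonsingular everywhere, so that (R) holds for every $p$.*

*There is also an infinite set $\mathcal N$ of sample sizes, equal to $\mathbb N$ for $C^r$ and for the Gevrey classes, such that the following holds for every $p\ge1+\sigma$.*

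*(i) $T_n\to\infty$ in probability. Along $\mathcal N$, $T_n/\log N_n\to\kappa_\sigma$ in probability.*

*(ii) Consider testing $f_0$ against $\{g_t:n\|h_t\|^2\ge c\log N_n\}$. Call the risk of a test its level plus its largest type II error. If $c<2\kappa_\sigma$, the smallest risk of any test tends to $1$ along $\mathcal N$. If $c>2\kappa_\sigma$, a test based on $T_n$ has risk tending to $0$.*

Part (ii) shows that the loss of the rate $n^{-1/2}$ affects every test in these models. Theorems 3.2, 3.3 and 4.1 together give the following dichotomy.

**Corollary 4.2.** *Fix $k\ge1$, $p\ge2$ and a Denjoy–Carleman class. The following are equivalent:*

1. *the class is quasianalytic;*
2. *$T_n$ converges in law whenever (S) holds;*
3. *$T_n(p)-T_n(1)$ is bounded in probability whenever (S) and (R) hold.*

### 4.2. Five derivatives and a real parameter

Take $k=1$, $r=5$ and $\sigma=1$. Then, for every $p\ge2$,
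$$\frac{T_n(p)-T_n(1)}{\log n}\longrightarrow\frac p{10}\quad\text{in probability},$$
and no $C^5$ kernel satisfying (R) gives a larger constant.

This kernel, defined in (6.6) below, satisfies DG's (M1) and (M4) by boundedness. The last term of (6.6) makes $f'_0$ and the differences $f_\gamma-f_0$, $\gamma\ne0$, linearly independent, so (M3) and (M3\*) hold too. These assumptions therefore do not even imply tightness of $T_n$.

The example does not contradict DG's Theorems 4.3 and 4.5, which assume the Donsker property. Its normalized scores contain an infinite almost orthogonal sequence. The example does show that their Remark 4.4 needs the condition that $f''_0$ is not a multiple of $f'_0$, a condition used in the proof of their Lemma 6.7. Here $f_0''=0$.

## 5. Possible extensions

Under smoothness in $H$ alone, no growth bound exists when $r<k/2$. To see this, take disjoint cubes $Q_l\subset\Gamma$ of side $2^{-l}$ and disjoint events $E_l\subset[0,1]$ of probability $2^{-l}$. Split both into $K_l^k$ equal parts and pair the parts. On the subcube paired with $E$, put
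$$h_\gamma=K_l^{1/4}\psi(\gamma)(1_E-P(E)),$$
where $\psi$ is a rescaled smooth bump with values in $[0,1]$ and maximum $1$. Put $h_\gamma=0$ elsewhere.

The derivatives of order at most $r$ have norm $O(2^{lr}K_l^{-1/4})$ on $Q_l$. So $1+h_\gamma$ is a kernel with $r$ continuous derivatives in $H$ whenever $K_l$ grows fast enough. For $l=\lfloor\frac12\log_2n\rfloor$, some observation falls in $E_l$ with probability tending to one. Then $T_n\ge\frac14\log K_l-1$, which can exceed any prescribed sequence.

We have not settled the borderline case $r=k/2$. Nor do we know whether $\mathcal N$ can be taken equal to $\mathbb N$ in every non-quasianalytic class.

## 6. Proofs

For a centered, possibly complex, function $h$, write $L(h)=\prod_{i=1}^n(1+h(X_i))$. For real $h\ge-1$, let $\rho(h)=\|\sqrt{1+h}-1\|$ be the Hellinger distance. The complexification of $H_0$ is also denoted by $H_0$. Constants $C$ may change from line to line.

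### 6.1. Four lemmas

**Lemma 6.1.** *Let $R\ge1$. Let $h\in H_0$ satisfy $h\ge-1$ and $\rho(h)\le R/\sqrt n$, and let $v\in H_0$ satisfy $\|v\|\le3/(R\sqrt n)$. For $\frac12\le q\le1$ and complex $|z|\le2$, with an absolute constant $C$,*
$$E|L(h+v)|^q\le Ce^{-(1-q)n\rho(h)^2/2},\tag{6.1}$$
$$E|L(zh+v)|\le e^{CR^2}.\tag{6.2}$$

*Proof.* Put $u=1+h$, $w=|u+v|$, $\rho=\rho(h)$ and $F=\{h<-1/2\}$. Then $P(F)\le12\rho^2$, so $E|v|1_F\le C/n$.

Outside $F$, use $w\le(w^2+u^2)/(2u)$ and $(\sqrt w-\sqrt u)^2\le|v|^2/u$. On $F$, use $|w-u|\le|v|$. This gives
$$w\le u+\operatorname{Re}v+|v|^2+2|v|1_F,\qquad(\sqrt w-\sqrt u)^2\le2|v|^2+|v|1_F.$$
Hence $Ew\le1+C/n$ and $\|\sqrt w-1\|^2\ge\rho^2/2-C/n$. Therefore
$$E\sqrt w=\tfrac12\big(1+Ew-\|\sqrt w-1\|^2\big)\le1-\rho^2/4+C/n.$$
Hölder's inequality gives $Ew^q\le(Ew)^{2q-1}(E\sqrt w)^{2(1-q)}$. Taking $n$-th powers proves (6.1).

The function $\psi(\zeta)=|1+\zeta|-1-\operatorname{Re}\zeta$ is convex on $\mathbb C$ and is at most $\min(|\zeta|^2/2,2|\zeta|)$. Thus
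$$\psi(zh+v)\le\tfrac12\psi(2zh)+\tfrac12\psi(2v)\le C(\sqrt{1+h}-1)^2+|v|^2.$$
So $E|1+zh+v|\le1+CR^2/n$, which proves (6.2). □

The next lemma is the classical argument of Auerbach bases, or Fekete points.

**Lemma 6.2.** *Let $F_t=\sum_{i=1}^Dc_i(t)Y_i$, where the $c_i$ are bounded deterministic functions and the $Y_i$ are random variables. For $0<q\le1$,*
$$E\sup_t|F_t|^q\le2D\sup_tE|F_t|^q.$$

*Proof.* We may assume that the $c_i$ are linearly independent. Choose $t_1,\dots,t_D$ so that $|\det(c_i(t_j))|$ is at least half its supremum. By Cramer's rule, $F_t=\sum_j\beta_j(t)F_{t_j}$ with $|\beta_j(t)|\le2$. Now use subadditivity of $x\mapsto x^q$. □

The following estimate is the central step.

**Lemma 6.3.** *Let $R\ge1$ and $\frac12\le q\le1$. Let $(h_t)$ be a family in $H_0$ with $h_t\ge-1$ and $R-1\le\sqrt n\rho(h_t)\le R$. Suppose that, outside one null set,*
$$h_t=P_t+\sum_mc_m(t)v_m,\qquad|c_m(t)|\le1,\qquad\sum_m(R\sqrt n\|v_m\|)^q\le\frac1{12e},$$
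*with $v_m\in H_0$. Suppose that $P_t$ is a finite linear combination of fixed elements of $H_0$, with bounded coefficient functions of $t$. Suppose finally that, for each $j\ge0$, the products of at most $j$ of these coefficient functions span a space of dimension at most $D(j+1)^b$. Then*
$$E\sup_tL(h_t)^q\le C(b)\,DR^{2b}\epsilon_R,\qquad\epsilon_R=e^{-(1-q)(R-1)^2/2}.$$

*Proof.* Write each nonzero $v_m$ as $s_me_m$, with $s_m>0$ and $\|e_m\|=1/(R\sqrt n)$. For a list $\mathbf m=(m_1,\dots,m_i)$ define
$$G_t^{\mathbf m}(z)=\partial_{\zeta_1}\cdots\partial_{\zeta_i}L\Big(zP_t+\frac1i\sum_{a=1}^i\zeta_ae_{m_a}\Big)\Big|_{\zeta=0}.$$
For the empty list, put $G_t(z)=L(zP_t)$. Expand the polynomial $L$ at $P_t$, and use multilinearity of its derivatives and $i^i/i!\le e^i$. Almost surely,
$$\sup_tL(h_t)^q\le\sum_{i=0}^ne^i\sum_{m_1,\dots,m_i}(s_{m_1}\cdots s_{m_i})^q\sup_t|G_t^{\mathbf m}(1)|^q.\tag{6.3}$$

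Fix $\mathbf m$ and drop it from the notation. Since $\sum s_m\le1$, we have $\|P_t-h_t\|\le1/(R\sqrt n)$. For $|z|\le2$ and $|\zeta_a|\le1$, the argument of $L$ in the definition of $G_t$ is thus $zh_t+v$ with $\|v\|\le3/(R\sqrt n)$. So Lemma 6.1 applies to it.

For any polynomial $F$ in one variable, Cauchy's estimate and subharmonicity of $|F|^q$ give
$$|F'(0)|^q\le2\max_{|\zeta|=1/2}|F(\zeta)|^q\le6\int_{|\zeta|=1}|F|^q,$$
where the circle carries its uniform probability measure. Applying this in each $\zeta_a$ and using (6.1), we get
$$E|G_t(1)|^q\le C6^i\epsilon_R.$$

Write $G_t(z)=\sum_jG_{t,j}z^j$. Cauchy's formula on $|z|=2$, $|\zeta_a|=1$, together with (6.2), gives $E|G_{t,j}|\le2^{-j}e^{CR^2}$. Hence $E|G_{t,j}|^q\le2^{-j/2}e^{CR^2}$. Choose an integer $J\le C(b)R^2$ such that
$$\sum_{j>J}(j+1)^b2^{-j/2}e^{CR^2}\le e^{-R^2}\le\epsilon_R.$$
Then $\sum_{j\le J}G_{t,j}$ also has $q$-th absolute moment at most $C6^i\epsilon_R$.

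As a function of $t$, $G_{t,j}$ is a linear combination of products of $j$ coefficient functions of $P_t$. Apply Lemma 6.2 once to $\sum_{j\le J}G_{t,j}$, and once to each $G_{t,j}$ with $j>J$. This yields
$$E\sup_t|G_t(1)|^q\le C(b)6^iDR^{2b}\epsilon_R.$$
Insert this in (6.3) and use $\sum_i(6e\sum_ms_m^q)^i\le2$. □

**Lemma 6.4.** *Let $d\ge1$, $m_d=\lfloor d/2\rfloor+1$ and $c>0$. There are $q_d\in[\frac12,1)$ and positive constants $c',C_1$, depending only on $d$ and $c$, such that the following holds for $q\in[q_d,1]$ and $R\ge1$.*

*(a) Let $F:[0,1]^d\to H_0$ have continuous derivatives of orders $0,\dots,m_d$, all of norm at most $c'/(R\sqrt n)$. Then $F(y)=\sum_mc_m(y)v_m$, with $c_m$ continuous, $|c_m|\le1$, $v_m\in H_0$ and $\sum_m(R\sqrt n\|v_m\|)^q\le c$.*

*(b) Let $F$ be an $H_0$-valued $C^r$ map on a cube of side at most $2$ in $\mathbb R^d$. Assume that $r>d/2$ and that the derivatives of order $r$ have norm at most $A>0$. Divide the cube into $K^d$ equal subcubes, where*
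$$K=\big\lceil C_1R(A\sqrt n)^{1/r}/r\big\rceil.\tag{6.4}$$
*On each subcube, $F$ is a polynomial of degree less than $r$, with coefficients in $H_0$, plus a series as in (a).*

*Proof.* Let $\eta$ bound the derivatives in (a). By higher-order reflection in each coordinate and a cutoff, extend $F$ to a map of period $2$ whose derivatives up to order $m_d$ are bounded by $C\eta$. By Parseval's identity, its Fourier coefficients satisfy $\sum_m(1+|m|)^{2m_d}\|v_m\|^2\le C\eta^2$. Hölder's inequality gives
$$\sum_m\|v_m\|^q\le(C\eta)^q\Big(\sum_{m\in\mathbb Z^d}(1+|m|)^{-2m_dq/(2-q)}\Big)^{1-q/2}.$$
Since $2m_d>d$, the last sum is uniformly bounded for $q$ near $1$. This proves (a).

For (b), let $w\le2/K$ be the side of a subcube. Subtract the Taylor polynomial of degree $r-1$ at a corner, and rescale to $[0,1]^d$. A derivative of order $a\le m_d\le r$ of the remainder has norm at most
$$\frac{Aw^rd^{\,r-a}}{(r-a)!}\le\frac{A(dw)^rr^{m_d}}{r!}\le A\Big(\frac C{Kr}\Big)^r\le\frac1{\sqrt n}\Big(\frac C{C_1R}\Big)^r,$$
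where $C$ depends only on $d$. For large $C_1$, part (a) applies. □

In these series $\sum_m|v_m|<\infty$ almost surely, so their sums are pointwise continuous in the parameter. The mixtures are also pointwise continuous. By considering a countable dense set of parameters, we see that the identities for $h_t$ obtained below hold outside one null set, as Lemma 6.3 requires.

### 6.2. Proof of Theorem 3.1

We may assume $A>0$. Put $N=r+(A\sqrt n)^{1/r}$. For integers $R\ge1$, let
$$\Theta_R=\{t\in\Theta:R-1\le\sqrt n\rho(h_t)\le R\}.$$
Apply Lemma 6.4(b) to $h_\gamma$, with $d=k$ and $c=1/(12ep)$. A *cell* is the part of $\Theta_R$ obtained by prescribing the subcube of each $\gamma^j$. There are at most $K^{pk}$ cells.

On a cell, $h_t$ has the form required by Lemma 6.3. Each coefficient function of $P_t$ is a weight times a monomial of degree less than $r$. A product of at most $j$ of them has degree at most $j$ in each of the $p$ weights, and at most $j(r-1)$ in each of the $pk$ other coordinates. We can therefore take $D=r^{pk}$ and $b=p(k+1)$.

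Since $Kr\le CRN$, summing over cells gives, for $q_k\le q<1$,
$$E\sup_{\Theta_R}L(h_t)^q\le CN^{pk}R^Ce^{-(1-q)(R-1)^2/2}.\tag{6.5}$$
Summing over $R$ gives $Ee^{qT_n}\le CN^{pk}(1-q)^{-C}$. Markov's inequality with $q=\max(q_k,1-1/x)$ proves the tail bound.

Under (S), let $r$ attain the minimum defining $N_n$, and take $A=B^{r+1}M_r$. Then $(A\sqrt n)^{1/r}\le B^2N_n$ and $r\le eM_r^{1/r}\le eN_n$. So $N\le CN_n$, and the last assertion follows. □

### 6.3. Proof of Theorem 3.2

Put $d=(p-1)(k+1)$. In view of the preceding proof, it suffices to establish (6.5) with $N_n^d$ in place of $N^{pk}$, for large $n$ and $q$ near $1$.

Fix a small $\rho_0>0$. If $R>\rho_0\sqrt n$, then $N_n\le CR$, and (6.5) already suffices. Assume from now on that $R\le\rho_0\sqrt n$.

Bounded functions are dense in $H$. By (R), there is thus a bounded $\mathbb R^k$-valued function $\phi$ such that $\Phi(\gamma)=E[\phi h_\gamma]$ has an invertible derivative at $0$. Put $e(t)=\sum_j\pi_j\Phi(\gamma^j)$. On $\Theta_R$,
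$$|e(t)|\le CE|h_t|\le C\rho(h_t)\le CR/\sqrt n.$$

*Finite smoothness.* Here $r$ is fixed, and $K\le CRN_n\le CR\sqrt n$. Let $W$ be a neighborhood of $0$ on which $\Phi$ has a Lipschitz inverse. By (R) and compactness, if $\rho_0$ is small, every component of $t\in\Theta_R$ with weight at least $1/p$ lies in $W$.

Prescribe the index of one such component, say $p$. Prescribe also the subcubes of $\gamma^1,\dots,\gamma^{p-1}$, and intervals of length $1/K$ for their weights. There are at most $pK^d$ choices. Since
$$\Phi(\gamma^p)=\pi_p^{-1}\Big(e(t)-\sum_{j<p}\pi_j\Phi(\gamma^j)\Big),$$
these choices determine $\gamma^p$ within $C(1/K+R/\sqrt n)$. This leaves at most $C(1+KR/\sqrt n)^k\le CR^{2k}$ subcubes for $\gamma^p$. So there are at most $CK^dR^{2k}$ nonempty cells. As $D=r^{pk}$ is constant, the required bound follows.

*Denjoy–Carleman classes.* Now the minimizing order $r$ tends to infinity with $n$, so we must also reduce $D$.

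Consider a point of $\Theta$ where $h_t=0$, and relabel the components so that $\pi_p>0$. Then $\gamma^p=0$. Let $\tau\in\mathbb R^d$ consist of the weights and parameters of the other components. The map $t\mapsto(\tau,e(t))$ has an invertible derivative at this point.

Denjoy–Carleman classes are stable under composition and local inversion (Bierstone and Milman (2004), Theorems 4.7 and 4.10). The composition estimate passes to $H$-valued maps by taking scalar products with unit vectors. Thus, locally, $h_t=F(\tau,e(t))$, where $F$ is of class $C^M$ on a product $Q\times Q'$ of small cubes. For small $\rho_0$, finitely many such charts cover $\{\rho(h_t)\le\rho_0\}$.

In one chart, cover $\{e\in Q':|e|\le CR/\sqrt n\}$ by $CR^{2k}$ subcubes of side at most $c''/(R\sqrt n)$. On the subcube with center $e_0$, write
$$F(\tau,e)=F(\tau,e_0)+\big[F(\tau,e)-F(\tau,e_0)\big].$$
After rescaling to the unit cube, the bracket has derivatives up to order $m_{d+k}$ bounded by $Cc''/(R\sqrt n)$. For small $c''$, Lemma 6.4(a) applies to it with $c=1/(24e)$. Apply Lemma 6.4(b), in dimension $d$ and with the same $c$, to $F(\cdot,e_0)$. If $d=0$, this term is constant and needs no expansion.

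We obtain $CR^{2k}K^d$ cells. On each, Lemma 6.3 holds with $D=r^d$ and $b=d$. Since $Kr\le CRN_n$, the required bound follows. □

### 6.4. Proof of Theorem 3.3

We use the following form of Theorem 5.9 of Bierstone and Milman (2004). Take finitely many functions of a quasianalytic class, none identically zero, on a connected neighborhood of a compact set $\Theta\subset\mathbb R^m$. Then there are finitely many smooth maps $\Psi$, defined near $[-1,1]^m$, whose images of this cube cover $\Theta$, and under which each function becomes a monomial times a nonvanishing smooth function. To obtain this form, apply their theorem to the product of the functions, in the union of the shifted classes defined in their Section 4. By quasianalyticity and division by coordinates, each factor of a monomial is locally a monomial times a unit.

If $h_t=0$ on $\Theta$, there is nothing to prove. Otherwise apply this result to $\|h_t\|^2$ and to the affine functions defining $\Theta$. In each chart, membership of a point of the cube in the compact set $Y=\{y:\Psi(y)\in\Theta\}$ depends only on the signs of its coordinates.

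The monomial for $\|h_t\|^2$ has even exponents, so $\|h_{\Psi(y)}\|\asymp|y^\alpha|$ for some $\alpha$. Dividing by one coordinate at a time, using Taylor's integral formula, we obtain
$$h_{\Psi(y)}=b(y)d(y).$$
Here $b$ is $y^\alpha$ times a positive smooth function, and $d$ is a smooth map into the unit sphere of $H_0$.

Expanding a smooth periodic extension of $d$ in a Fourier series gives a version whose envelope and Lipschitz constant are in $L^2(P)$. The functions $d(y)$, over all charts, thus form a Donsker class (van der Vaart and Wellner (1996), Theorems 2.7.11 and 2.5.6). Their squares, and the squares of their positive and negative parts, form Glivenko–Cantelli classes. By compactness, $Ed(y)_\pm^2$ is bounded away from zero.

As in Gassiat (2002), the inequality $\log(1+x)\le x-x_-^2/2$ now gives
$$\sup\{\sqrt n\|h_t\|:L(h_t)\ge1\}=O_P(1).$$
Fix $C_0$ and put $S_n=\{\sqrt nh_t:\sqrt n\|h_t\|\le C_0\}$. The maximum of the envelope over the sample is $o_P(\sqrt n)$. Hence, uniformly for $v\in S_n$,
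$$\log L(v/\sqrt n)=n^{-1/2}\sum_iv(X_i)-\tfrac12\|v\|^2+o_P(1).$$

The sets $S_n$ lie in a fixed compact Donsker class. We claim that they converge in Hausdorff distance to $S=\{\theta d:0\le\theta\le C_0,\ d\in\mathcal D_0\}$. Every limit point belongs to $S$ by definition.

Conversely, each element of $\mathcal D_0$ equals $\pm d(y_0)$ in some chart, where $b(y_0)=0$ and $y_0$ is a limit of points $y_1\in Y$ with $\pm b(y_1)>0$. For $y_1$ close to $y_0$, the coordinate signs are constant on the segment $(y_0,y_1]$. So this segment lies in $Y$, and $\pm b>0$ on it. For $\theta>0$, the intermediate value theorem gives $y_n\to y_0$ on the segment with $\sqrt n\,b(y_n)=\pm\theta$. This proves the claim.

By asymptotic equicontinuity, the maximum over $S_n$ converges in law to $\sup_{v\in S}(\xi_v-\|v\|^2/2)$. Let $C_0\to\infty$ and maximize over $\theta$. □

### 6.5. Proof of Theorem 4.1

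**Step 1: the kernel.** Choose a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ for $1\le|y|\le4$ and to $0$ outside $\frac12\le|y|\le5$, such that
$$C_\delta=\sup_i\frac{(2/\delta)^i\|\chi^{(i)}\|_\infty}{M_i}<\infty\quad\text{for every }\delta>0.$$
For $C^r$, any such cutoff works. Otherwise we use the usual infinite convolution (Hörmander (1983), Section 1.3). By non-quasianalyticity, there are positive $\tau_j\to\infty$ such that the numbers $b_j=\tau_jM_{j-1}/M_j$ have sum at most $\frac14$. Convolve the indicator of $\{\frac34\le|y|\le\frac{17}4\}$ with the uniform laws on all the intervals $[-b_j,b_j]$. The result satisfies $\|\chi^{(i)}\|_\infty\le M_i/(\tau_1\cdots\tau_i)$, as required. In the Gevrey case we take $\tau_j=cj^{(s-1)/2}$, which gives $\log C_\delta\le C\delta^{-2/(s-1)}$.

Let $\delta_l=16^{-l}$, and let $(\lambda_l)_{l\ge1}$ be increasing with $\log\lambda_l\ge l^2$. This sequence is specified in Step 5. Put $\lambda_0=1$ and
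$$\Omega(\lambda)=\sup_j\frac{\lambda^j}{M_j},\qquad a_l=\frac{2^{-l-3}}{C_{\delta_l}\,\Omega(4\lambda_l)}.$$
For large $n$, let $l(n)$ be the largest $l$ with $a_l\sqrt n\ge\log\lambda_l$. Then $l(n)\to\infty$. Also $\lambda_{l(n)}\le\sqrt n$, because $a_l\le1/\lambda_l$.

On $[0,1]$ take the following independent random variables: symmetric signs $S=(S_1,\dots,S_k)$, and, for $l\ge0$, $\omega_l$ uniform on $[-1,1]^k$ and $\varphi_l$ uniform on $[0,2\pi]$. Put
$$U_l(\gamma)=\sqrt2\cos(\lambda_l\,\omega_l\cdot\gamma+\varphi_l).$$
These functions are centered and have norm one. Their scalar products are products of factors of the form $\sin(x)/x$, so
$$|\langle U_l(\gamma),U_l(\gamma')\rangle|\le\frac1{\lambda_l|\gamma-\gamma'|_\infty}.$$
Define
$$f_\gamma=1+\frac{\sigma}{8k}\,S\cdot\gamma+\sum_{l\ge1}a_l\,\chi(\gamma_1/\delta_l)\sin(\lambda_l\gamma_1)\,U_l(\gamma)+\varepsilon(\gamma)U_0(\gamma),\tag{6.6}$$
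where $\varepsilon(\gamma)=\sum_{m\ge0}\varepsilon_m\sum_{i=1}^k\chi(2^m\gamma_i)$ with all $\varepsilon_m>0$. On $\Gamma$, the function $\varepsilon$ vanishes only at $0$. The terms of the sum over $l$ have disjoint supports in $\gamma$.

Derivatives of order $j$ of $\sin(\lambda_l\gamma_1)U_l(\gamma)$ are bounded by $\sqrt2(2\lambda_l)^j\le\sqrt2\,\Omega(4\lambda_l)2^{-j}M_j$. By Leibniz's rule and $M_iM_{j-i}\le M_j$, those of the $l$-th term of (6.6) are bounded by $\sqrt2\,2^{-l-3}M_j$. By the same argument, if the $\varepsilon_m$ decrease fast enough, those of $\varepsilon U_0$ are bounded by $M_j/8$. Thus (6.6) is a kernel of class $C^M$, with $f_0=1$ and $\frac12\le f_\gamma\le\frac32$.

On $|\gamma|_\infty\le4\delta_l$, only indices $m\ge4l-3$ contribute to $\varepsilon$. Each value of $l(n)$ is taken finitely often. We can therefore also arrange that
$$\varepsilon(\gamma)\le n^{-2}\quad\text{for }|\gamma|_\infty\le4\delta_{l(n)}.\tag{6.7}$$

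Suppose that $\sum_jc_jf_{\gamma^j}=0$, with distinct $\gamma^j$. Integration gives $\sum c_j=0$. Conditioning on $(\omega_0,\varphi_0)$ then gives $\sum_jc_j\varepsilon(\gamma^j)e^{i\omega\cdot\gamma^j}=0$ for almost every $\omega\in[-1,1]^k$. So $c_j=0$ whenever $\gamma^j\ne0$, and hence all $c_j$ vanish. If $\sigma=1$, the matrix $(E[S_a\partial_bf_\gamma])_{a,b}$ is $1/(8k)$ times the identity, so the Fisher information is nonsingular.

**Step 2: a prior on mixtures.** Write $\lambda,\delta,a,U$ for the objects of index $l(n)$, and put $\Lambda=\log\lambda$. Then $\Lambda\to\infty$, $\Lambda\le\frac12\log n$ and $\log(\lambda\delta)\sim\Lambda$. Fix $\eta\in(0,1)$ and define $\mu>0$ by
$$p\mu^2/2=(1-\eta)\kappa_\sigma\Lambda.$$

Let $V=(\mathbb R^k)^p$ if $\sigma=0$, and $V=\{y:\sum_jy_j=0\}$ if $\sigma=1$. Choose $y^0\in V$ with distinct columns $y^0_j$ satisfying $|y^0_{j,1}|>1$ and $|y_j^0|_\infty<4$. If $\sigma=1$, require also that $y^0$ has rank $m_0=\min(k,p-1)$. Such a point exists. Indeed, take $\lceil p/2\rceil$ first coordinates equal to $-3/2$, and the other first coordinates equal to the common value in $[3/2,3]$ that makes the sum zero. Set the remaining coordinates to zero and perturb generically within $V$.

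Fix a small $c_0>0$. Draw $y$ uniformly in the ball of $V$ with center $y^0$ and radius $c_0$. Independently, draw $u$ uniformly in $[1,1+c_0]^p$. Put $\pi_j(u)=u_j^{-1}/\sum_iu_i^{-1}$.

Since $\mu/(a\sqrt n)\le\mu/\Lambda\to0$, for large $n$ there is a smallest $\tilde u_j\ge u_j$ satisfying
$$\pi_j(u)\,a\sin(\lambda\delta\tilde u_jy_{j,1})=\mu/\sqrt n,$$
and $\tilde u_j-u_j\le C/(\lambda\delta)$. Let $t$ have weights $\pi_j(\tilde u)$ and parameters $\gamma^j=\delta\tilde u_jy_j$. Denote its law by $\Pi_n$.

If $\sigma=1$, then $\sum_j\pi_j(\tilde u)\gamma^j=0$, so the linear term of (6.6) cancels exactly. In both cases $\chi(\gamma^j_1/\delta)=1$ and $\pi_j(\tilde u)/\pi_j(u)=1+O(1/(\lambda\delta))$. With (6.7), this gives, uniformly in $x$ and $t$,
$$\sqrt n\,h_t=\mu\sum_{j=1}^pU(\gamma^j)+o(1/\Lambda).\tag{6.8}$$
Components with different indices are at distance at least a constant times $\delta$, even if they belong to different draws from $\Pi_n$. The corresponding functions $U$ have scalar product at most $\Lambda^{-2}$ in absolute value, for large $n$. In particular,
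$$n\|h_t\|^2=p\mu^2+o(1).\tag{6.9}$$

**Step 3: overlaps.** For independent $t,t'$ with law $\Pi_n$, let $I=\{j:|\gamma^j-\gamma'^j|_\infty\le\Lambda^2/\lambda\}$. We claim that
$$\Pr(|I|=i)\le\exp\{-(1-o(1))\,i\kappa_\sigma\Lambda/p\},\qquad1\le i\le p.\tag{6.10}$$

Condition on the draw $(y',u')$ that produces $t'$, and put $z_j=u_j'y_j'$. If $j\in I$, then
$$|u_jy_j-z_j|\le\Delta:=C\Lambda^2/(\lambda\delta)=e^{-(1-o(1))\Lambda}.$$
If $\sigma=0$ or $i<p$, any $i$ columns of $y$ have a bounded joint density. Conditioning on $u$ bounds the probability by $C\Delta^{ki}$. This suffices, since $\kappa_\sigma\le pk$.

If $\sigma=1$ and $i=p$, the conditional probability given $u$ is at most $C\Delta^{k(p-1)}$. It vanishes unless $|\sum_jz_j/u_j|\le p\Delta$. For small $c_0$, the $m_0$-th singular value of the matrix $(z_j)$ is bounded below. The vector $(1/u_j)$ has bounded density and bounded support. So this last event has probability at most $C\Delta^{m_0}$. Since $k(p-1)+m_0=\kappa$, (6.10) follows.

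**Step 4: the second moment.** We use the truncated second moment method; see Ingster and Suslina (2003). Let $P_t$ be the law of the sample under $g_t$. Put
$$Z_j(t)=n^{-1/2}\sum_{i=1}^nU(\gamma^j)(X_i),\qquad A_t=\{\max_jZ_j(t)\le\mu+\sqrt\mu\},$$
$$Y_n=\int L(h_t)1_{A_t}\,d\Pi_n(t).$$
Under $P_t$, $Z_j(t)$ has mean $\mu+o(1)$ and variance at most $2$. So $P_t(A_t)\to1$ uniformly, and $EY_n\to1$.

Given $t,t'$, put $w=\mu n^{-1/2}\sum_{j\in I}U(\gamma'^j)$. On $A_{t'}$ we have $\sum_iw(X_i)\le|I|(\mu^2+\mu^{3/2})$. Hence
$$E\big[L(h_t)L(h_{t'})1_{A_t\cap A_{t'}}\big]\le e^{|I|(\mu^2+\mu^{3/2})}\Big(E\big[(1+h_t)(1+h_{t'})e^{-w}\big]\Big)^n.$$
The functions $h_t$, $h_{t'}$ and $w$ are centered and uniformly $O(\mu/\sqrt n)$. The inner expectation therefore equals
$$1+\langle h_t,h_{t'}-w\rangle-\langle h_{t'},w\rangle+\tfrac12\|w\|^2+O(\mu^3n^{-3/2}).$$
By (6.8) and the definition of $I$, $n\langle h_t,h_{t'}-w\rangle=o(1)$. Both $n\langle h_{t'},w\rangle$ and $n\|w\|^2$ equal $|I|\mu^2+o(1)$. All these estimates are uniform in $t,t'$. Thus
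$$EY_n^2\le(1+o(1))\sum_{i=0}^p\Pr(|I|=i)\,e^{i(\mu^2/2+\mu^{3/2})}\le1+o(1),$$
by (6.10) and the choice of $\mu$.

It follows that $Y_n\to1$ in $L^2$. The difference $\int L(h_t)\,d\Pi_n-Y_n$ is nonnegative and has mean tending to $0$. Consequently,
$$\Big\|\int P_t\,d\Pi_n(t)-P^{\otimes n}\Big\|_{TV}\to0.\tag{6.11}$$

Under $P_t$, (6.8) and (6.9) show that $\log L(h_t)$ has mean $p\mu^2/2+o(1)$ and variance $O(\mu^2)$. Since $T_n\ge\log L(h_t)$, the event $\{T_n\ge(1-2\eta)\kappa_\sigma\Lambda\}$ has probability tending to one under $\int P_t\,d\Pi_n$. By (6.11), the same holds under the null. As $\eta$ is arbitrary,
$$T_n\ge(\kappa_\sigma-o_P(1))\log\lambda_{l(n)}.\tag{6.12}$$
In particular, $T_n\to\infty$ in probability.

**Step 5: the frequencies.** We choose $(\lambda_l)$ so that
$$\log\lambda_{l(n)}\ge(1-o(1))\log N_n\quad\text{along }\mathcal N.\tag{6.13}$$

For $C^r$ and the Gevrey classes, take $\lambda_l=e^{l^2}$. For $C^r$, we have $\log(1/a_l)=rl^2+O(l)$. For the Gevrey class, $\Omega(\lambda)\le\exp(s\lambda^{1/s})$, so $\log(1/a_l)\le Ce^{l^2/s}+e^{Cl}$. In either case, for fixed $\eta\in(0,1)$, the index $l=\lfloor(1-\eta)\sqrt{\log N_n}\rfloor$ satisfies $a_l\sqrt n\ge l^2$ for all large $n$. So (6.13) holds with $\mathcal N=\mathbb N$.

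For any other class, let $\lambda_l$ grow so fast that $\log C_{\delta_l}=o(\log\lambda_l)$. Let $\mathcal N$ consist of the integers $n_l=\lceil(a_l^{-1}\log\lambda_l)^2\rceil$, so that $l(n_l)\ge l$. Let $j$ attain the supremum defining $\Omega(4\lambda_l)$. For large $l$, we have $j>k/2$ and
$$\sqrt{n_l}\,M_j\le\lambda_l^{o(1)}(4\lambda_l)^j.$$
Hence $N_{n_l}\le\lambda_l^{1+o(1)}$, which gives (6.13).

**Step 6: conclusion.** Part (i) follows from (6.12), (6.13) and Theorems 3.1 and 3.2.

Suppose that $c<2\kappa_\sigma$. For small $\eta$ and large $n\in\mathcal N$, (6.9) and (6.13) show that $\Pi_n$ is carried by the alternative of (ii). By (6.11), the smallest risk tends to $1$.

Suppose that $c>2\kappa_\sigma$. Reject when $T_n>c'\log N_n$, where $\kappa_\sigma<c'<c/2$. The level tends to $0$ by Theorems 3.1 and 3.2. Under $P_t$, boundedness of the densities shows that $\log L(h_t)$ has mean at least a constant times $n\|h_t\|^2$, and variance at most $Cn\|h_t\|^2$. The map $t\mapsto h_t$ is continuous in $L^\infty$ on the compact set $\Theta$, so $\|h_t\|\to0$ implies $\|h_t\|_\infty\to0$. In that case the mean is $(1+o(1))n\|h_t\|^2/2$. Chebyshev's inequality now shows that the power tends to $1$ uniformly over the alternative. □
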